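# Gradient-Variation Bounds under Markov Dynamics: Constant Violation and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Wei and Kolar showed that online convex optimization with fixed long-term constraints admits regret of order $\sqrt V$ with constant violation, where $V$ is the gradient variation of the losses. Their backlog of violations is virtual: it never limits the next decision. We study a setting in which the backlog is physical. The decision is the state–action law of a finite Markov decision process (MDP) with known transitions, run for $T$ rounds without resets. Losses are smooth convex functions of this law and are fully observed. Linear losses give the usual expected regret in an adversarial MDP.

Under uniform mixing and Slater's condition, we give a first-order method with $O(1+\sqrt V)$ regret and $O(1)$ violation of additional smooth convex constraints. It does not need to know $V$. We then classify all finite MDPs that have more than one stationary state–action law and start in a stationary regime. For $1\le V\le T$, up to constants depending on the MDP, the minimax regret is $\sqrt V$ for unichain MDPs, $T^{3/8}V^{1/8}$ for the other weakly communicating MDPs, and $T$ for the rest. The first two classes have the same worst-case regret, and gradient variation separates them.

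## 1 Introduction

In online convex optimization (OCO), a learner chooses a point and then sees a convex loss $f^t$. For smooth losses, the worst-case regret $\sqrt T$ can be refined to the square root of the gradient variation [3]. On the probability simplex $\Delta$, this quantity is

$$V(T)=\sum_{t=1}^T\max_{x\in\Delta}\|\nabla f^t(x)-\nabla f^{t-1}(x)\|_\infty^2,\qquad f^0:=0. \tag{1}$$

Qiu, Wei and Kolar [12] proved that the refinement survives when difficult constraints are enforced only in the long run. Their first-order method has regret of order $\sqrt{V(T)}$ and bounded cumulative violation, up to factors of $\log T$ on the simplex.

A basic example of difficult constraints is the system of flow equations of an MDP, which says that the mass entering each state equals the mass leaving it. The state–action laws of any running MDP satisfy these equations with bounded cumulative violation, because the imbalances sum to the difference between the final and initial state laws. Controlling an MDP is thus a form of OCO with long-term constraints. There is one further restriction: the backlog is the current state law, and the next decision must agree with it.

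The usual analysis of online MDPs pays for this restriction with a switching cost, proportional to the total movement of the policy. Switching costs rule out bounds in terms of the variation alone. Zhao, Li and Zhou [19] identified this as the obstacle to extending their adaptive bounds from episodic to infinite-horizon MDPs. Their impossibility theorem concerns the switching-cost problem, and leaves the following question about the MDP itself.

> *For which dynamics can gradient-variation regret and constant constraint violation be achieved without resets?*

Among finite MDPs started in a stationary regime, the answer is exactly the unichain ones.

| Dynamics | Work | Regret | Violation |
|---|---|---|---|
| None (simplex) | Qiu et al. [12] | $O(\sqrt V\log^2T)$ | $O(\log T)$ |
| Mixing | Even-Dar et al. [5], Dick et al. [4] | $O(\sqrt T)$ | – |
| Mixing | Wei et al. [16] (stochastic constraints) | $O(\sqrt T)$ | $O(\sqrt T)$ |
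| Communicating | Chandrasekaran and Tewari [2] | $O(\sqrt T)$ | – |
| Mixing | **Theorems 1 and 2** (first-order) | $O(\sqrt V)$ | $O(1)$ |
| Unichain | **Theorems 3 and 4** | $\Theta(\sqrt V)$ | $O(1)$ |
| Weakly communicating, not unichain | **Theorems 3 and 4** | $\Theta(T^{3/8}V^{1/8})$ | $O(1)$ |

*Table 1. Dependence on $T$ and on a variation budget $1\le V\le T$. The last two rows assume a stationary start and more than one stationary law. Violation bounds assume Slater's condition.*

**Contributions.** All results concern known transitions and full-information losses.

- For uniformly mixing MDPs we obtain $O(1+\sqrt{V(T)})$ regret and, under Slater's condition, $O(1)$ violation. A round uses two mirror steps on the simplex and a constant number of products with the transition matrix. The main new ingredient is a way of executing a plan whose tracking error has only a second-order cost.
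- From a stationary start, the same guarantees hold in every unichain MDP, including periodic ones. In every weakly communicating MDP we obtain $O(T^{3/8}V^{1/8})$ regret with $O(1)$ violation. These two general algorithms are not computationally efficient.
- We prove matching lower bounds for each individual MDP with more than one stationary law. It follows that deciding whether an MDP admits an $O(\sqrt V)$ bound is NP-hard.

### 1.1 Related Work

Long-term constraints as a substitute for projections were introduced by Mahdavi, Jin and Yang [9]. Yu and Neely [17] obtained constant violation, and [12] added the gradient-variation bound. Our dual update is their virtual queue in different coordinates, and our bound on it adapts the drift argument of [12].

Online MDPs were studied in [5, 18], through stationary laws in [4], with constraints in [16], and for a class of communicating MDPs in [2]. These bounds grow polynomially with $T$ even when $V(T)$ is bounded. The closest work is [19], which gives adaptive bounds for episodic MDPs and the impossibility result mentioned above. Gofer [7] proved an earlier obstruction to second-order bounds with switching costs.

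We use several known tools: optimistic mirror descent [3, 13], regret bounds with a negative movement term [14], and potential-based shaping of losses [10]. Section 6 also uses rarely switching couplings of experts [6] and blocking [1]. Steering a real system towards a virtual stationary one appears in work on restless bandits [8].

## 2 Problem Setup

Let $S$ and $A$ be finite sets of states and actions, let $d=|S||A|$, and let $\Delta\subset\mathbb R^d$ be the simplex on state–action pairs. For a known kernel $p(s'|s,a)$, define linear maps $M,P:\mathbb R^d\to\mathbb R^S$ by

$$(Mx)(s)=\sum_a x(s,a),\qquad (Px)(s')=\sum_{s,a}p(s'|s,a)\,x(s,a),$$

and put $B=P-M$. A *policy* $\pi$ assigns a law on actions to each state. We write $P_\pi$ for the induced map on state laws.

The initial state law $\nu_1$ is given. In round $t$ the learner chooses $\mu_t\in\Delta$ and then observes $f^t$. The choices must obey

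$$M\mu_t=\nu_t,\qquad \nu_{t+1}=P\mu_t. \tag{2}$$

Such a sequence is realized by playing $a$ in state $s$ with probability $\mu_t(s,a)/\nu_t(s)$. Conversely, against a fixed loss sequence, the laws of any history-dependent randomized strategy satisfy (2), and $\mu_t$ depends only on earlier losses.

Let $g=(g_1,\dots,g_K)$ be fixed constraint functions, and let

$$\mathcal X_0=\{x\in\Delta:Bx=0\},\qquad \mathcal X=\{x\in\mathcal X_0:g(x)\le0\}.$$

Thus $\mathcal X_0$ is the set of stationary state–action laws. We measure

$$\mathrm{Regret}(T)=\sum_{t=1}^Tf^t(\mu_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf^t(u),\qquad \mathrm{Violation}(T,k)=\sum_{t=1}^Tg_k(\mu_t).$$

For linear functions that do not depend on the realized states, these are the expected regret and expected violation along one trajectory.

**Assumption 1.** The functions $f^t$ and $g_k$ are convex and differentiable on $\Delta$, and $\|g(x)\|_2\le1$. If $\phi$ is some $f^t$, or $\phi=\langle y,g\rangle$ with $\|y\|_2=1$, then

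$$\|\nabla\phi(x)\|_\infty\le1,\qquad \|\nabla\phi(x)-\nabla\phi(x')\|_\infty\le\|x-x'\|_1 .$$

These are the conditions of [12] after rescaling $f^t$ and $g$.

**Assumption 2 (Slater's condition).** There are $\breve x\in\mathcal X_0$ and a known $\varsigma\in(0,1]$ with $g_k(\breve x)\le-\varsigma$ for all $k$.

The problem without functional constraints is the case $K=1$, $g\equiv-1$, $\varsigma=1$. The next assumption is dropped in Section 6.

**Assumption 3 (Uniform mixing).** There is a known integer $\tau\ge1$ such that $\|P_{\pi_\tau}\cdots P_{\pi_1}e\|_1\le\frac12\|e\|_1$ for all policies $\pi_1,\dots,\pi_\tau$ and all $e\in\mathbb R^S$ with zero sum.

The one-step contraction assumed in [5] implies Assumption 3. Under Assumption 3, the total loss of a fixed policy started from $\nu_1$ is within $4\tau$ of the total loss of its stationary law. Our benchmark then agrees with the usual one up to this constant.

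We write $\|v\|_\circ=(\max v-\min v)/2$. This seminorm is dual to $\|\cdot\|_1$ on vectors with zero sum. We fix a Bregman divergence on $\Delta$ with

$$\tfrac12\|x-x'\|_1^2\le D(x,x')\le R^2=e^2\ln(d+2).$$

The mirror map $\frac{e^2}{2(q-1)}\|x\|_q^2$ with $q=1+1/\ln(d+2)$ has this property.

## 3 Algorithm

The algorithm keeps a plan $x_t\in\Delta$, a value vector $v_t\in\mathbb R^S$, a vector of reduced costs $c_t\in\mathbb R^d$, and a queue $y_t\in\mathbb R_+^K$. Its parameters are

$$\alpha=R^2+5,\qquad \beta=2^{14}|S|\tau^4,$$

$$\Lambda=\alpha\beta/\varsigma,\qquad n=\lceil100\Lambda\rceil,\qquad \gamma=1/(30\beta n). \tag{3}$$

Losses and constraints are combined into the linear loss

$$\ell_t=\theta_t\nabla f^t(\mu_t)+\gamma\sum_ky_{t,k}\nabla g_k(\mu_t),\qquad \theta_t=\gamma\,2^{-\lfloor\log_4(1+\varsigma\beta\gamma^2\widehat V_{t-1}/\alpha)\rfloor}. \tag{4}$$

Here $\widehat V_t=\sum_{j\le t}\|\nabla f^j(\mu_j)-\nabla f^{j-1}(\mu_j)\|_\infty^2\le V(t)$. With $y_1=0$ and $\mu_0:=\mu_1$, the queue follows

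$$y_{t+1}=[\,y_t+2g(\mu_t)-g(\mu_{t-1})\,]_+. \tag{5}$$

**Algorithm 1 (Primal–dual mirror-prox with greedy overflow).** Set $v_1=0$ and $c_1=0$, and pick $x_0=\tilde x_1\in\Delta$. In round $t$:

1. **Plan.** Compute
$$x_t=\arg\min_{x\in\Delta}\ \langle c_t+\tfrac1{12}B^\top Bx_{t-1},x\rangle+D(x,\tilde x_t).$$
2. **Play.** Let $e_t=\nu_t-Mx_t$. If $e_t(s)\ge0$, let $\pi_t(\cdot|s)$ be a point mass on an action with $c_t(s,a)=0$. Otherwise let $\pi_t(a|s)=x_t(s,a)/(Mx_t)(s)$. Play
$$\mu_t(s,a)=x_t(s,a)+e_t(s)\,\pi_t(a|s). \tag{6}$$
3. **Observe** $f^t$. Compute $\ell_t$ by (4), $y_{t+1}$ by (5), and $\nu_{t+1}=P\mu_t$.
4. **Back up the values.** Set
$$v_{t+1}(s)=\min_a(\ell_t+P^\top v_t)(s,a),\qquad c_{t+1}=\ell_t+P^\top v_t-M^\top v_{t+1}. \tag{7}$$
5. **Update.** With the shaped loss $\tilde\ell_t=\ell_t+P^\top v_{t+1}-M^\top v_t$, compute
$$\tilde x_{t+1}=\arg\min_{x\in\Delta}\ \langle\tilde\ell_t+\tfrac1{12}B^\top Bx_t,x\rangle+D(x,\tilde x_t).$$

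By (7), $c_t$ is nonnegative and vanishes at some action of every state, so Step 2 is well defined. A state holding less mass than planned scales the plan down. A state holding more follows the plan and sends the surplus to a greedy action.

**Remark 1.** The algorithm never projects onto $\mathcal X_0$ or $\mathcal X$ and never solves an MDP. It performs a single step of value iteration per round.

## 4 Main Results

In both theorems $\nu_1$ is arbitrary, $\Lambda=O(|S|\tau^4\log(d+2)/\varsigma)$, and $O(\cdot)$ hides absolute constants.

**Theorem 1 (Regret).** Under Assumptions 1–3, for every $T$, Algorithm 1 satisfies

$$\mathrm{Regret}(T)=O\big(\sqrt{\Lambda V(T)}+\Lambda^2\big).$$

**Theorem 2 (Constraint violation).** Under Assumptions 1–3, for every $k$ and every interval $I$ of rounds, Algorithm 1 satisfies

$$\sum_{t\in I}g_k(\mu_t)\le6n+2=O(\Lambda).$$

We note three consequences.

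1. Bounded variation gives bounded regret. This includes losses whose gradients move by $T^{-1/2}$ in every round and so travel a distance $\sqrt T$ in total.
2. With one state, this is the simplex setting of [12]. The bounds remove their factors of $\log T$ and their need to know $V(T)$, although we use $\varsigma$ as an input.
3. If the mirror steps are taken over $\mathcal X_0$, the factor $|S|$ can be deleted from $\beta$ and $\Lambda$ (Appendix A.3). The dimension then enters only through $\log(d+2)$.

We do not claim that the dependence on $\tau$ is optimal.

## 5 Theoretical Analysis

The starting point is that departing from the plan never increases the reduced cost.

**Lemma 1.** The rule (6) gives $\mu_t\in\Delta$ and $M\mu_t=\nu_t$. Moreover,

$$\langle c_t,\mu_t-x_t\rangle\le0,\qquad \|\mu_t-x_t\|_1=\|e_t\|_1,\qquad e_{t+1}=P_{\pi_t}e_t+Bx_t-M(x_{t+1}-x_t).$$

Replacing $\ell_t$ by $\tilde\ell_t$ changes the regret only by a telescoping sum. By Lemma 1, the shaped cost of the tracking error is at most

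$$\|\tilde\ell_t-c_t\|_\circ\,\|e_t\|_1 .$$

The first factor is controlled by the variation of the losses. The second is controlled by the movement and flow imbalance of the plan. Their product can be absorbed by the negative terms of mirror-prox, whereas a switching-cost analysis would pay $\|e_t\|_1$ alone.

### 5.1 Proof Sketches

Complete proofs of the lemmas are in Appendix A. For linear losses $\ell_t$, with $\ell_0=0$ and $\mu_0=\mu_1$, write

$$\delta_t=\|\ell_t-\ell_{t-1}\|_\infty,\qquad m_t=\|\mu_t-\mu_{t-1}\|_1 .$$

**Definition.** Let $\alpha,\beta\ge1$. A learner for linear losses that obeys (2) is *$(\alpha,\beta)$-stable* if the following holds for every interval $I=[t_1,t_2]$ and every $u\in\mathcal X_0$. Whenever $\|\ell_t\|_\infty\le1/\beta$ for all $t\le t_2$,

$$\sum_{t\in I}\langle\ell_t,\mu_t-u\rangle\le\alpha+\beta\sum_{t\in I}\delta_t^2-\frac1\beta\sum_{t\in I}m_t^2. \tag{8}$$

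This is an interval version of the property introduced in [14], imposed on the actual laws of the system.

**Lemma 2.** Under Assumption 3, Steps 1, 2, 4 and 5 form an $(\alpha,\beta)$-stable learner with $\alpha=R^2+5$ and $\beta=2^{14}|S|\tau^4$.

The next three lemmas apply, under Assumptions 1 and 2, to *any* $(\alpha,\beta)$-stable learner driven by (3)–(5). Put

$$Y=6n,\qquad w_t=g(\mu_t)-g(\mu_{t-1}),\qquad \Phi_t=\tfrac12\|y_t\|_2^2+\langle y_t,w_t\rangle,$$

$$\zeta_t=\|\theta_t\nabla f^t(\mu_t)-\theta_{t-1}\nabla f^{t-1}(\mu_t)\|_\infty,$$

with $y_0=w_0=0$ and $\theta_0=\gamma$.

**Lemma 3 (Drift plus penalty).** If $\|y_t\|_2\le Y$ for all $t\le t_2$, then for $I=[t_1,t_2]$ and $u\in\mathcal X_0$,

$$\gamma(\Phi_{t_2}-\Phi_{t_1-1})+\sum_{t\in I}\theta_t\big(f^t(\mu_t)-f^t(u)\big)\le2\alpha+3\beta\sum_{t\in I}\zeta_t^2+\gamma\sum_{t\in I}\langle y_t,g(u)\rangle .$$

Taking $u=\breve x$ bounds the queue. Taking a feasible $u$ on each interval where $\theta_t$ is constant bounds the regret.

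**Lemma 4.** For all $t$, $\|y_t\|_2\le Y$. Consequently $\sum_{t\in I}g_k(\mu_t)\le Y+2$ for all $I$ and $k$.

**Lemma 5.** $\mathrm{Regret}(T)=O(\sqrt{\Lambda V(T)}+\Lambda^2)$.

#### Proof of Theorems 1 and 2

By Lemma 2, Algorithm 1 is a stable learner driven by (3)–(5). Lemma 5 gives Theorem 1, and Lemma 4 gives Theorem 2. ∎

## 6 Extension to Arbitrary Finite MDPs

We now drop Assumption 3 and use the standard classification of MDPs [11, Section 8.3]. An MDP is *unichain* if every deterministic policy has exactly one recurrent class. It is *weakly communicating* if there is a set of mutually reachable states, closed under all actions, outside which every state is transient under every policy. Every unichain MDP is weakly communicating.

Policies may be periodic. We assume a *stationary start*, meaning $\nu_1=Mx$ for some $x\in\mathcal X_0$. In this section and Appendix B, constants may depend on the MDP and on $\varsigma$, but not on $T$ or $V$.

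**Theorem 3 (Upper bounds).** Suppose that Assumptions 1 and 2 hold and the start is stationary.

(a) If the MDP is unichain, there is a learner with regret $O(1+\sqrt{V(T)})$ and violation $O(1)$ for all $T$.

(b) If the MDP is weakly communicating, then for given $T$ and $V\in[1,T]$ there is a learner with regret $O(T^{3/8}V^{1/8})$ and violation $O(1)$ whenever $V(T)\le V$.

**Theorem 4 (Lower bounds).** Let $T\ge16$ and $1\le V\le T$, with no functional constraints. For every initial law and every learner, there are linear losses satisfying Assumption 1 and $V(T)\le V$ on which the regret is

(a) $\Omega(\sqrt V)$, if $\mathcal X_0$ has more than one point;

(b) $\Omega(T^{3/8}V^{1/8})$, if the MDP is not unichain;

(c) $\Omega(T)$, if the MDP is not weakly communicating.

**Corollary (Trichotomy).** Fix a finite MDP with more than one stationary state–action law, a stationary start, and no functional constraints. For $T\ge16$ and $1\le V\le T$, the minimax regret over losses satisfying Assumption 1 and $V(T)\le V$ is

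$$\begin{cases}\Theta(\sqrt V)&\text{if the MDP is unichain,}\\ \Theta(T^{3/8}V^{1/8})&\text{if it is weakly communicating and not unichain,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$

In particular, an MDP admits an $O(\sqrt V)$ bound uniformly in $T$ exactly when it is unichain. Tsitsiklis [15] proved that testing the unichain property is NP-hard, so the same holds for testing whether such a bound exists.

The upper bounds need a replacement for (6) that tolerates periodicity. Index by $i\in\mathcal I$ the finitely many pairs $(\pi_i,C_i)$ of a deterministic policy and one of its recurrent classes. Let $x^i$ be the corresponding stationary law. For a distribution $p$ on $\mathcal I$, write $Xp=\sum_ip(i)x^i$.

Every $x\in\mathcal X_0$ has this form. Indeed, its support contains the support of some $x^i$, so we may subtract a maximal multiple of $x^i$ and repeat. Fix $p_0$ with $\nu_1=MXp_0$, and let $p_t=p_0$ for $t\le0$.

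Call a policy *connecting* if it is deterministic or uniform, and from every state it reaches every $C_i$ with probability one.

**Lemma 6 (Tracking).** There are constants $W\in\mathbb N$, $C>0$ and $\rho\in(0,1)$, and a rule with the following properties. In round $t$ it receives a distribution $p_t$ on $\mathcal I$ and a connecting policy $\sigma_t$, and outputs $\mu_t$ obeying (2). For every infinite input sequence there are vectors $h_{r,t}$ such that

$$\mu_t-Xp_{t-W}=\sum_{r=1}^th_{r,t},\qquad \|h_{r,t}\|_1\le C\rho^{t-r}\|p_r-p_{r-1}\|_1,$$

and $\sum_{t\ge r}h_{r,t}(s,a)\le0$ whenever $\sigma_r(a|s)=0$.

The last property plays the role of Lemma 1. In a unichain MDP every greedy policy is connecting, so a change of plan can be routed through actions of zero reduced cost. In any other MDP, an adversary can charge for every route between two recurrent classes. This is the source of Theorem 4(b).

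**Remark 2.** Theorem 3 holds from every initial law if the uniform policy is aperiodic (Appendix B.5). Some condition on the start is needed. On a deterministic two-cycle started at one state, a loss of size $\sqrt{V/T}$ that follows the occupied state causes regret of order $\sqrt{TV}$.

## 7 Conclusion

The guarantees of [12] extend to finite Markov dynamics, from a stationary start, exactly when the MDP is unichain. Under uniform mixing they are attained by a first-order method. For the other weakly communicating MDPs, small variation still helps, at the rate $T^{3/8}V^{1/8}$. We leave open the optimal dependence on the mixing time and efficient algorithms in the generality of Theorem 3.

## A Proofs for Section 5

Sums without a range are over $t\in I=[t_1,t_2]$.

### A.1 Preliminary Lemmas

**Lemma A.1** (cf. [3, 13]). Let $\mathcal Y$ be a closed convex subset of a simplex. Suppose $x_t$ minimizes $\langle\hat z_t,x\rangle+D(x,\tilde x_t)$ and $\tilde x_{t+1}$ minimizes $\langle z_t,x\rangle+D(x,\tilde x_t)$ over $\mathcal Y$. Then for $u\in\mathcal Y$,

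$$\sum\langle z_t,x_t-u\rangle\le R^2+1+\sum\|z_t-\hat z_t\|_\circ^2-\tfrac18\sum\|x_t-x_{t-1}\|_1^2 .$$

*Proof.* The optimality conditions of the two steps give

$$\langle z_t,x_t-u\rangle\le\langle z_t-\hat z_t,x_t-\tilde x_{t+1}\rangle+D(u,\tilde x_t)-D(u,\tilde x_{t+1})-D(\tilde x_{t+1},x_t)-D(x_t,\tilde x_t).$$

The inner product on the right is at most $\|z_t-\hat z_t\|_\circ^2+\frac14\|x_t-\tilde x_{t+1}\|_1^2$. Sum over $I$. For $t>t_1$, use $\|x_t-x_{t-1}\|_1^2\le2\|x_t-\tilde x_t\|_1^2+2\|\tilde x_t-x_{t-1}\|_1^2$. For $t=t_1$, bound this square by $4$. ∎

**Lemma A.2.** Let $z_t=L_tz_{t-1}+u_t$ in a seminormed space. Suppose the linear maps $L_t$ are nonexpansive and every product of $\tau$ consecutive ones contracts by $\frac12$. Then

$$\sum_{t=t_0}^{t_2}\|z_t\|^2\le4\tau\|z_{t_0}\|^2+8\tau^2\sum_{t=t_0+1}^{t_2}\|u_t\|^2 .$$

If $z_0=0$, then also $\|z_t\|\le2\tau\max_{j\le t}\|u_j\|$.

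*Proof.* Unrolling the recursion gives

$$\|z_t\|\le2^{-\lfloor(t-t_0)/\tau\rfloor}\|z_{t_0}\|+\sum_{j=t_0+1}^t2^{-\lfloor(t-j)/\tau\rfloor}\|u_j\|.$$

The kernel $2^{-\lfloor k/\tau\rfloor}$ sums to $2\tau$. This gives the second claim, and Young's convolution inequality gives the first. ∎

Under Assumption 3, Lemma A.2 applies to the maps $P_\pi$ on zero-sum vectors with $\|\cdot\|_1$. By duality it also applies to the maps $P_\pi^\top$ with $\|\cdot\|_\circ$.

### A.2 Proof of Lemma 1

Summing (6) over actions gives $M\mu_t=\nu_t$. If $e_t(s)\ge0$, the rule adds mass at an action where $c_t$ vanishes. If $e_t(s)<0$, it multiplies $x_t(s,\cdot)$ by $\nu_t(s)/(Mx_t)(s)\in[0,1)$. Hence $\mu_t\ge0$, and $\langle c_t,\mu_t-x_t\rangle\le0$ because $c_t\ge0$. The norm identity is immediate from (6). Finally,

$$e_{t+1}=P\mu_t-Mx_{t+1}=Px_t+P_{\pi_t}e_t-Mx_{t+1}.\qquad∎$$

### A.3 Proof of Lemma 2

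**Values.** Set $v_0=0$, so that (7) also holds at $t=0$. By (7), $v_{t+1}$ is $P_\pi^\top v_t$ for a greedy policy $\pi$, plus a vector of norm at most $1/\beta$. Lemma A.2 gives $\|v_t\|_\circ\le2\tau/\beta$ for $t\le t_2+1$.

Let $d_t=v_{t+1}-v_t$, so $d_0=0$. A difference of two minima over actions lies between the smallest and the largest difference of the entries. Thus $d_t(s)$ is a convex combination of the numbers $(\ell_t-\ell_{t-1}+P^\top d_{t-1})(s,a)$. In other words, $d_t=P_\pi^\top d_{t-1}+u_t$ for some policy $\pi$ and some $u_t$ with $\|u_t\|_\infty\le\delta_t\le2/\beta$. Lemma A.2 gives $\|d_{t_1-1}\|_\circ\le4\tau/\beta$ and

$$\sum_{t=t_1-1}^{t_2}\|d_t\|_\circ^2\le64\tau^3/\beta^2+8\tau^2\sum\delta_t^2 .$$

Put $\xi_t=\tilde\ell_t-c_t=\ell_t-\ell_{t-1}+P^\top(d_t+d_{t-1})$. Then

$$\sum\|\xi_t\|_\circ^2\le384\tau^3/\beta^2+51\tau^2\sum\delta_t^2. \tag{9}$$

**Shaping.** By (2) and $Pu=Mu$,

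$$\langle\tilde\ell_t-\ell_t,\mu_t-u\rangle=\langle v_{t+1},\nu_{t+1}-Mu\rangle-\langle v_t,\nu_t-Mu\rangle .$$

The sum over $I$ has absolute value at most $8\tau/\beta\le1$. With Lemma 1 this gives

$$\sum\langle\ell_t,\mu_t-u\rangle\le1+\sum\langle\tilde\ell_t,x_t-u\rangle+\sum\|\xi_t\|_\circ\|e_t\|_1. \tag{10}$$

**Planning.** The entries of $B$ lie in $[-1,1]$ and its columns have $\ell_1$ norm at most $2$, so $\|B^\top Bx\|_\infty\le2\|x\|_1$. The squared prediction error in Lemma A.1 is therefore at most $2\|\xi_t\|_\circ^2+\frac1{18}\|x_t-x_{t-1}\|_1^2$. Also

$$\langle B^\top Bx_t,x_t-u\rangle=\|Bx_t\|_2^2\ge\|Bx_t\|_1^2/|S| .$$

With $E=\sum(\|x_t-x_{t-1}\|_1^2+\|Bx_t\|_1^2)$, Lemma A.1 yields

$$\sum\langle\tilde\ell_t,x_t-u\rangle\le R^2+1+2\sum\|\xi_t\|_\circ^2-\frac{E}{16|S|}. \tag{11}$$

This is the only place where $|S|$ enters. If the mirror steps are taken over $\mathcal X_0$, then $Bx_t=0$ and $|S|$ may be replaced by $1$.

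**Tracking.** Let $Z=\sum(\|e_t\|_1^2+\|x_t-x_{t-1}\|_1^2)$ and $\kappa=1/(272|S|\tau^2)$. All vectors in the recursion of Lemma 1 have zero sum, and $\|e_{t_1}\|_1\le2$. Lemma A.2 gives $Z\le16\tau+17\tau^2E$, and hence

$$-\frac{E}{16|S|}\le1-\kappa Z .$$

For $t>t_1$ we have $m_t\le\|e_t\|_1+\|e_{t-1}\|_1+\|x_t-x_{t-1}\|_1$, so $\sum m_t^2\le4+6Z$.

**Conclusion.** Insert (11) into (10) and use $\|\xi_t\|_\circ\|e_t\|_1\le\frac1{2\kappa}\|\xi_t\|_\circ^2+\frac\kappa2\|e_t\|_1^2$. We obtain

$$\sum\langle\ell_t,\mu_t-u\rangle\le R^2+3+\frac1\kappa\sum\|\xi_t\|_\circ^2-\frac\kappa2Z\le R^2+4+\frac1\kappa\sum\|\xi_t\|_\circ^2-\frac\kappa{12}\sum m_t^2 .$$

For $\beta=2^{14}|S|\tau^4$ we have $384\tau^3/(\kappa\beta^2)\le1$, $51\tau^2/\kappa\le\beta$ and $\kappa/12\ge1/\beta$. Now (9) gives (8). ∎

### A.4 Proof of Lemma 3

Let $\epsilon=\gamma Y=1/(5\beta)$. Since $\theta_t\le\gamma\le\epsilon$, we have $\|\ell_t\|_\infty\le2\epsilon\le1/\beta$ for $t\le t_2$, so (8) applies. By Assumption 1, $\delta_t\le\zeta_t+\gamma\|y_t-y_{t-1}\|_2+2\epsilon m_t$. Therefore

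$$\delta_t^2\le3\zeta_t^2+3\gamma^2\|y_t-y_{t-1}\|_2^2+12\epsilon^2m_t^2. \tag{12}$$

Convexity and $y_t\ge0$ give

$$\langle\ell_t,\mu_t-u\rangle\ge\theta_t\big(f^t(\mu_t)-f^t(u)\big)+\gamma\langle y_t,g(\mu_t)-g(u)\rangle. \tag{13}$$

For $t\ge2$, (5) implies $\langle y_t,\,y_t-y_{t-1}-g(\mu_{t-1})-w_{t-1}\rangle=0$. Rearranging,

$$\begin{aligned}\langle y_t,g(\mu_t)\rangle&=\Phi_t-\Phi_{t-1}+\tfrac12\|y_t-y_{t-1}\|_2^2-\langle y_t-y_{t-1},w_{t-1}\rangle\\&\ge\Phi_t-\Phi_{t-1}+\tfrac14\|y_t-y_{t-1}\|_2^2-\|w_{t-1}\|_2^2.\end{aligned} \tag{14}$$

For $t=1$ both sides vanish. Since $\|w_t\|_2\le m_t\le2$, we have $\sum\|w_{t-1}\|_2^2\le4+\sum m_t^2$.

Substitute (12)–(14) into (8). On the right, $\sum\|y_t-y_{t-1}\|_2^2$ has coefficient $3\beta\gamma^2-\gamma/4$, and $\sum m_t^2$ has coefficient $12\beta\epsilon^2+\gamma-1/\beta$. Both are negative because $\gamma\le1/(3000\beta)$. The remaining constant is $\alpha+4\gamma\le2\alpha$. ∎

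### A.5 Proof of Lemma 4

Suppose $t_2+1$ is the first round with $\|y_{t_2+1}\|_2>Y$. The queue moves by at most $3$ per round. Hence $t_2>n$, and $\|y_t\|_2\ge Y/2$ on $I=[t_2-n+1,t_2]$. Also

$$\Phi_{t_2}-\Phi_{t_2-n}\ge\tfrac12(Y-3)^2-\tfrac12Y^2-4Y\ge-7Y .$$

Apply Lemma 3 with $u=\breve x$. On $I$ we have $\gamma\langle y_t,g(\breve x)\rangle\le-\varsigma\epsilon/2$, $\theta_t|f^t(\mu_t)-f^t(\breve x)|\le2\gamma$, and $3\beta\zeta_t^2\le12\beta\gamma^2\le\gamma$. Therefore

$$n(\varsigma\epsilon/2-3\gamma)\le2\alpha+7\epsilon<4\alpha .$$

But $\gamma\le\varsigma\epsilon/600$, so the left side is at least $n\varsigma\epsilon/4\ge5\alpha$. This contradiction bounds the queue.

By (5), $g(\mu_t)\le y_{t+1}-y_t-w_t$ in each coordinate. The right side telescopes over any interval to at most $Y+2$. ∎

### A.6 Proof of Lemma 5

Fix $u\in\mathcal X$. The weights $\theta_t$ are nonincreasing. Let $I\subset[1,T]$ be a maximal interval on which $\theta_t=\theta=\gamma2^{-i}$. By (4), $\beta\theta^2\widehat V_{t_2-1}\le4\alpha/\varsigma$. Bounding $\zeta_t$ by $2\gamma$ in the first and last rounds of $I$ gives

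$$\beta\sum\zeta_t^2\le8\beta\gamma^2+4\alpha/\varsigma .$$

By Lemma 4, $-2\le\Phi_t\le Y^2/2+2Y$. So $\gamma(\Phi_{t_1-1}-\Phi_{t_2})\le\gamma Y^2=O(\alpha/\varsigma)$. Since $\langle y_t,g(u)\rangle\le0$, Lemma 3 bounds the regret on $I$ by $O(2^i\alpha/(\varsigma\gamma))$.

These bounds form a geometric series, and every index that occurs satisfies $2^i\le1+\gamma\sqrt{\varsigma\beta V(T)/\alpha}$. The total is

$$O\Big(\frac{\alpha}{\varsigma\gamma}+\sqrt{\alpha\beta V(T)/\varsigma}\Big)=O\big(\Lambda^2+\sqrt{\Lambda V(T)}\big).\qquad∎$$

## B Proofs for Section 6

### B.1 Proof of Lemma 6

**The rule.** Let $N=|S|!$, and let $W\ge N$ be fixed below. For a sequence $b$, write $\overline b_t=\frac1N\sum_{j=0}^{N-1}b_{t-j}$.

We define an auxiliary particle that moves according to the kernel and carries a label $i_t\in\mathcal I$. The labels form a Markov chain that does not depend on the motion. They satisfy $i_t\sim p_t$ and $\Pr(i_t\ne i_{t-1})=\frac12\|p_t-p_{t-1}\|_1$, which a maximal coupling achieves. Before its first change of label, including at all times $t\le0$, the particle is stationary with law $x^{i_0}$ given $i_0$.

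When its label changes to $i$ at time $r$, the particle follows $\sigma_r$ for $2W$ rounds. It continues with $\sigma_r$ until it is in $C_i$, and then adopts $\pi_i$. A new change of label restarts this procedure.

Let $b_t$ be the state–action law of the particle, and output $\mu_t=\overline b_t$. This depends only on the inputs up to time $t$. It obeys (2), because $Mb_{t+1}=Pb_t$ for all $t$ and $Mb_t=\nu_1$ for $t\le1$.

**One segment.** Condition on the label path. Let $[r,r')$ be a maximal segment with label $i$, where $r\ge1$ and $r'\le\infty$. Consider the law the particle would have at $t\ge r$ if its label never changed again. Split it as $b_t^\sigma+b_t^\pi$, the parts before and after adopting $\pi_i$, and set both to zero for $t<r$.

The part $b^\sigma$ is supported on pairs used by $\sigma_r$. The part $b^\pi$ is supported on $\operatorname{supp}x^i$ and vanishes before $r+2W$. From time $r+2W$ on, the state and the adoption flag form a finite homogeneous Markov chain. It has one recurrent class, whose period divides $N$. As there are finitely many pairs $(\sigma_r,i)$, there are $C_0$ and $\rho<1$, independent of $W$, with

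$$\|b_t^\sigma\|_1+\|\overline{b^\pi}_t-x^i\|_1\le C_0\rho^{\,t-r-2W}\qquad(t\ge r+2W). \tag{15}$$

Let $x_{\min}$ be the smallest positive entry of any $x^i$. Choose $W$ so that $Wx_{\min}\ge\max\{N,\,C_0/(1-\rho)\}$.

Given the labels, the segment contributes

$$\overline{\mathbf 1_{[r,r')}(b^\sigma+b^\pi)}_t-\mathbf 1_{[r+W,\,r'+W)}(t)\,x^i$$

to the difference between the averaged law and $x^{i_{t-W}}$. With $r''=\max\{r',r+W\}$, this is the sum of

$$\begin{aligned}\mathrm{head}_t&=\overline{\mathbf 1_{[r,r')}b^\sigma}_t+\mathbf 1_{\{t<r'\}}\,\overline{b^\pi}_t-\mathbf 1_{[r+W,\,r'')}(t)\,x^i,\\ \mathrm{tail}_t&=\mathbf 1_{\{t\ge r'\}}\,\overline{\mathbf 1_{[r,r')}b^\pi}_t-\mathbf 1_{[r'',\,r'+W)}(t)\,x^i .\end{aligned}$$

The head vanishes before $r$ and has norm $O(\rho^{t-r})$ by (15). The tail is supported on $[r',r'+W)$ and has norm at most $2$. For the initial segment, take $r=-\infty$, $b^\sigma=0$ and $b^\pi=x^i$, so that its head is zero.

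**Signs.** We claim that $\sum_t\mathrm{head}_t\le0$ on pairs not used by $\sigma_r$, and that $\sum_t\mathrm{tail}_t\le0$ on all pairs. If $r'\le r+2W$, the terms containing $b^\pi$ vanish and both claims hold.

Suppose $r'>r+2W$. Apart from its $b^\sigma$ term, the head sums to

$$-Wx^i+\sum_{r+2W\le t<r'}(\overline{b^\pi}_t-x^i).$$

The second term is supported on $\operatorname{supp}x^i$ and has norm at most $C_0/(1-\rho)$. The tail, if $r'<\infty$, sums to $-Wx^i$ plus a vector of mass at most $N$ supported on $\operatorname{supp}x^i$. Both claims follow from the choice of $W$.

**Conclusion.** On the event that the label changes at time $r$, add the head of the segment starting at $r$ to the tail of the segment ending there. Let $h_{r,t}$ be the expectation of this vector at time $t$, taken as zero off the event. The event has probability $\frac12\|p_r-p_{r-1}\|_1$, and $\mathbb E\,x^{i_{t-W}}=Xp_{t-W}$. All three properties follow. ∎

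### B.2 Proof of Theorem 3(a)

By Lemmas 4 and 5, it suffices to construct an $(\alpha,\beta)$-stable learner for some finite $\alpha$ and $\beta$.

**Two facts about unichain MDPs.** First, every deterministic policy $\sigma$ is connecting. Its recurrent class meets each $C_i$, since otherwise we could combine $\sigma$ and $\pi_i$ into a policy with two recurrent classes. And $\sigma$ visits every state of its recurrent class almost surely.

Second, for every $\ell$ the average-cost optimality equation has a solution [11, Theorem 8.4.3]. That is, there are $v(\ell)\in\mathbb R^S$ and $\lambda(\ell)\in\mathbb R$ such that

$$c(\ell)=\ell+B^\top v(\ell)-\lambda(\ell)\mathbf 1$$

is nonnegative and vanishes at some action of every state. Normalize $v(\ell)$ to vanish at a fixed state.

The maps $v$ and $c$ are Lipschitz. As in Appendix A.3, the difference $z=v(\ell)-v(\ell')$ satisfies $\|z-P_\pi^\top z\|_\circ\le\|\ell-\ell'\|_\infty$ for some policy $\pi$. Every randomized policy has one recurrent class, because two disjoint closed sets remain closed under a deterministic selection from its support. If $z-P_\pi^\top z$ is constant, averaging under the stationary law shows that it is zero, and then $z$ is constant. Compactness in $(\pi,z)$ gives $\|z\|_\circ=O(\|\ell-\ell'\|_\infty)$. The optimality equation gives the same bound for $\lambda$ and $c$.

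**The learner.** Set $\ell_t=0$ for $t\le0$, $v_t=v(\ell_{t-1})$ and $c_t=c(\ell_{t-1})$. Let $\sigma_t$ choose an action with $c_t(s,a)=0$ in each state. Put

$$\xi_t=\ell_t-\ell_{t-1}+P^\top(v_{t+1}-v_t),\qquad \chi_t=c_t-c_{t-W}.$$

Generate $p_t$ by Lemma A.1 on the simplex over $\mathcal I$, with $\hat z_t=X^\top c_t$ and $z_t=X^\top(c_t+\xi_t+\chi_t)$. Feed $(p_t,\sigma_t)$ to Lemma 6, and write $x_t=Xp_t$.

**Analysis.** Suppose $\|\ell_t\|_\infty\le1$ for $t\le t_2$, and extend the inputs constantly after $t_2$. Sums without a range are over $I$. Put

$$\mathcal D=1+\sum\delta_t^2,\qquad \mathcal E=1+\sum\|p_t-p_{t-1}\|_1^2 .$$

The Lipschitz bounds give $\sum\|\xi_t\|_\infty^2=O(\mathcal D)$. Increments before $t_1$ are bounded, so for each lag $k\ge0$,

$$\sum\|c_t-c_{t-k}\|_\infty^2=O(k^3\mathcal D),\qquad \sum\|p_{t-k}-p_{t-k-1}\|_1^2=O((k+1)\mathcal E). \tag{16}$$

Lemma 6, (16) and the triangle inequality in $\ell_2(I)$ give

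$$\sum\|\mu_t-x_t\|_1^2+\sum\|x_t-x_{t-W}\|_1^2+\sum m_t^2=O(\mathcal E). \tag{17}$$

The shaped loss $\ell_t+P^\top v_{t+1}-M^\top v_t$ equals $c_t+\xi_t$ plus a constant vector. Shaping changes the regret by $O(1)$, as in Appendix A.3. Shifting the index by $W$ gives $\sum\langle c_{t-W},x_{t-W}-u\rangle=\sum\langle c_t,x_t-u\rangle+O(1)$. Therefore

$$\begin{aligned}\sum\langle\ell_t,\mu_t-u\rangle={}&O(1)+\sum\langle c_t+\xi_t+\chi_t,x_t-u\rangle\\&+\sum\langle\xi_t,\mu_t-x_t\rangle+\sum\langle\chi_t,x_{t-W}-x_t\rangle+\sum\langle c_t,\mu_t-x_{t-W}\rangle .\end{aligned}$$

The first sum on the right is at most $O(\mathcal D)-\mathcal E/8$ by Lemma A.1. The next two are $O(\sqrt{\mathcal{DE}})$ by Cauchy–Schwarz.

The last sum equals $\sum_{t\in I}\sum_{r\le t}\langle c_t,h_{r,t}\rangle$. By (16), replacing $c_t$ with $c_r$ changes it by at most

$$O\Big(\sum_{k\ge0}\rho^k(k+1)^2\sqrt{\mathcal{DE}}\Big)=O(\sqrt{\mathcal{DE}}).$$

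By geometric decay, changing the range of summation to $r\in I$, $t\ge r$ costs $O(1)$. The resulting sum is nonpositive by Lemma 6, because $c_r\ge0$ and $c_r$ vanishes on the pairs used by $\sigma_r$.

Altogether, the regret on $I$ is at most $O(\mathcal D)-\mathcal E/16$. With (17), this is (8) for suitable $\alpha$ and $\beta$. ∎

### B.3 Proof of Theorem 3(b)

The closed communicating set is the only recurrent class of the uniform policy, and it contains every $C_i$. The uniform policy is therefore connecting, and we use it as $\sigma_t$. Lemma 6 gives a constant $C_1$ with

$$\sum_{t\le T}\|\mu_t-Xp_t\|_1\le C_1\sum_{t\le T}\|p_t-p_{t-1}\|_1. \tag{18}$$

Set

$$H_0=\lceil6C_1/\varsigma\rceil,\qquad H=H_0+\lceil(T/V)^{1/4}\rceil,\qquad \eta=\min\{1/(6H),\,T^{-3/8}V^{-1/8}\}.$$

Divide time into $J=\lfloor T/H\rfloor$ full blocks $I_j$ and a remainder.

**The plan.** Generate $q_j$ by Lemma A.1 on the set of distributions $q$ with $g(Xq)\le0$, starting from any $q_0=\tilde q_1$ in this set. Use

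$$z_j=\eta\sum_{t\in I_j}X^\top\nabla f^t(Xq_j),\qquad \hat z_j=z_{j-1},\qquad z_0=0 .$$

Let $\omega_t^2$ be the $t$-th term of (1), with $f^t=0$ and $\omega_t=0$ for $t\le0$. Put $r_j=\frac12\|q_j-q_{j-1}\|_1$. Then

$$\|z_j-z_{j-1}\|_\infty\le2\eta Hr_j+\eta\sum_{t\in I_j}\sum_{k=0}^{H-1}\omega_{t-k}.$$

By Cauchy–Schwarz, the squares of the double sums add up over $j$ to at most $H^3V$. Since $8\eta^2H^2\le\frac14$, Lemma A.1 and convexity give, for $u\in\mathcal X$,

$$\sum_j\sum_{t\in I_j}\big(f^t(Xq_j)-f^t(u)\big)\le O(1/\eta)+2\eta H^3V-\frac1{4\eta}\sum_jr_j^2. \tag{19}$$

**The input.** Write $\breve x=X\breve p$. In the first $H_0$ rounds of block $j$ use $p_t=(1-r_j)q_j+r_j\breve p$, and in its other rounds use $p_t=q_j$. After the last full block keep $q_J$. The total movement of $p_t$ is at most $2+6\sum_jr_j$.

**Violation.** We have $g_k(Xp_t)\le-\varsigma r_j$ in the first $H_0$ rounds of block $j$, and $g_k(Xp_t)\le0$ otherwise. By (18),

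$$\mathrm{Violation}(T,k)\le2C_1+(6C_1-\varsigma H_0)\sum_jr_j\le2C_1 .$$

**Regret.** By (18), the regret exceeds the left side of (19), at the best $u$, by $O(H+\sum_jr_j)$. For any constant $C_2$ we have $C_2r_j\le r_j^2/(4\eta)+C_2^2\eta$. Hence

$$\mathrm{Regret}(T)=O\big(H+1/\eta+\eta(H^3V+T/H)\big).$$

For $1\le V\le T$ we have $H=O(T^{1/4})$ and $H^3V+T/H=O(T^{3/4}V^{1/4})$. The bound is $O(T^{3/8}V^{1/8})$. ∎

### B.4 Proof of Theorem 4

We use losses $f^t(x)=\langle\ell_t,x\rangle$. The $\varepsilon_j$ are independent uniform signs, which satisfy $\mathbb E|\sum_{j\le J}\varepsilon_j|\ge\sqrt{J/2}$. A bound in expectation over the signs holds for some fixed choice of them.

**(a)** Take $x,x'\in\mathcal X_0$ that differ in some coordinate. For $t\le\lfloor V\rfloor$, let $\ell_t$ equal $\varepsilon_t/2$ in that coordinate and zero elsewhere. Later losses are zero. Then $V(T)\le V$. The learner's expected loss is zero, while the better of $x$ and $x'$ has expected loss $-\Omega(\sqrt V)$.

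**(b)** Some deterministic policy has two disjoint recurrent classes. Let $x^+$ and $x^-$ be their stationary laws, with supports $U^+$ and $U^-$. Put

$$k=\lceil(T/V)^{1/4}\rceil,\qquad J=\lfloor T/(2k)\rfloor\ge T^{3/4}V^{1/4}/8 .$$

Form $J$ blocks of length $2k$. At position $i\in\{1,\dots,2k\}$ of block $j$, let

$$\phi_t=\varepsilon_j\,\frac{\min\{i,2k-i\}}{4k^2},$$

and let $\phi_t=0$ after the last block. On each block, $\sum|\phi_t|=\frac14$. Define $\ell_t$ to be $\pm\phi_t$ on $U^\pm$ and $\frac12$ elsewhere. Then $V(T)\le\frac14+T/(16k^4)\le V$.

Let $b_t=\mu_t(U^+)-\mu_t(U^-)$, and let $o_t$ be the mass outside $U^+\cup U^-$. Mass on $U^\pm$ stays in the corresponding recurrent class for the next round. Hence $\mu_{t+1}(U^\pm)\ge\mu_t(U^\pm)-o_{t+1}$. Since $\pm b_t=2\mu_t(U^\pm)-1+o_t$, this gives

$$|b_{t+1}-b_t|\le o_t+o_{t+1}.$$

Let block $j$ begin at $t_j$, and let $O_j$ be the sum of $o_t$ over the block. Then $|b_t-b_{t_j}|\le2O_j$ within the block. The learner's loss there is at least

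$$\tfrac12O_j+\tfrac14\varepsilon_jb_{t_j}-\tfrac14\cdot2O_j=\tfrac14\varepsilon_jb_{t_j}.$$

This has mean zero, since $b_{t_j}$ is independent of $\varepsilon_j$. After the last block the learner's loss is nonnegative. The better of $x^+$ and $x^-$ has total loss $-\frac14|\sum_j\varepsilon_j|$. The expected regret is therefore at least $\frac14\sqrt{J/2}\ge T^{3/8}V^{1/8}/16$.

**(c)** Let $G$ be a strongly connected component of the transition graph that no action can leave. It carries some stationary law $x$. Since the MDP is not weakly communicating, some policy has a recurrent state outside $G$. Its recurrent class avoids $G$ and carries a stationary law $x'$.

Let $k=\lfloor T/3\rfloor$. Losses are zero outside $G$. On $G$ they equal $-\frac13$ for the first $k$ rounds, and afterwards are either always $0$ or always $\frac13$. Both sequences have $V(T)\le1$.

The mass $\nu_t(G)$ is nondecreasing, and $z=\nu_k(G)$ is the same for both sequences. On the first, the regret against $x$ is at least $k(1-z)/3$. On the second, the regret against $x'$ is at least $kz/3$. One of the two is at least $k/6$. ∎

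The Corollary follows from Theorems 3 and 4 and the trivial bound $\mathrm{Regret}(T)\le2T$.

### B.5 Arbitrary Initial Laws

Suppose the MDP is weakly communicating and the uniform policy is aperiodic. There are $k$ and $\epsilon>0$ such that $k$ uniform steps from any state put mass at least $\epsilon$ on each state of the closed communicating set.

Simulate the learner of Theorem 3 from a stationary start. Its state laws stay in that set. In the real system, all mass initially follows the uniform policy. Every $k$ rounds, a fraction $\epsilon$ of the mass still doing so can be split off with exactly the current simulated state law. That fraction follows the simulated policies from then on.

The real and simulated laws at time $t$ then differ by at most $2(1-\epsilon)^{\lfloor(t-1)/k\rfloor}$ in $\ell_1$. These errors are summable, so regret and violation change by $O(1)$. ∎
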